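# Order Barriers for Spatial Fluid Limits of Mobile Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tschaikowski and Tribastone showed that, with absorbing boundaries, the fluid limit of a network of interacting random walkers on a square lattice of spacing $1/K$ is within $O(K^{-2})$ of a smooth solution of a reaction-diffusion system. We ask how much another mobility model on the same lattice can gain. We prove lower bounds, for absorbing and reflective boundaries, when nodes move independently by a rule that does not depend on the network or its initial densities. If directions are independent and uniform, no timing of the steps beats $K^{-2}$. Under any rule, one fixed network with quadratic rates has an error of order at least $K^{-4}$ at some time, and at least $K^{-10}$ at every fixed positive time. For reflective boundaries and smooth networks, the exponents 4 and 10 are sharp. One nearest-neighbor walk, with the usual Poisson clock and a finite memory of its directions, attains both for all such networks. If the initial densities are positive and the memory may be initialized from the data, every order becomes attainable in this setting, but the memory must grow with the order.

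## 1. Introduction

This paper studies how accurately partial differential equations (PDEs) can describe a network of mobile nodes. We start from the mobile reaction networks of Tschaikowski and Tribastone [1]. Nodes occupy the regions of a lattice of spacing $1/K$, interact within a region, and perform an unbiased random walk. As the population scale $N$ grows, the densities of this continuous-time Markov chain (CTMC) converge to a system of ordinary differential equations, the *fluid limit*. As $K$ grows, the fluid limit converges to a reaction-diffusion PDE.

The error in the second step remains however many nodes there are. For absorbing boundaries, [1, Theorem 4] bounds it by $O(K^{-2})$. For reflective boundaries and linear interactions, [1, Corollary 1] gives $O(K^{-1})$ in an averaged norm. We ask how small it can be made if the lattice and the interactions are kept and the mobility model is free.

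A CTMC cannot use the negative weights of high-order difference formulas, so order two might seem to be the limit. We show that a finite memory of past directions removes this obstacle, and that two further barriers then appear. For smooth networks with reflective boundaries, the best errors that one mobility model can guarantee for all networks are as follows.

| Mobility model | Error measured | Best possible |
|---|---|---|
| Independent uniform directions, any timing | uniformly in time, or at a fixed $t>0$ | $K^{-2}$ |
| Any model, cold start | uniformly in time | $K^{-4}$ |
| Any model, cold start | at a fixed $t>0$ | $K^{-10}$ |
| Finite memory, warm start, positive densities | uniformly in time | any fixed power of $1/K$ |

In a *cold start*, a node's rule of motion contains no information about the network or its initial densities. In a *warm start*, its initial memory may depend on them.

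The exponent 10 has a simple origin. After a cold start, the lattice forces an error of size $K^{-4}$ for a time of order $K^{-2}$. A quadratic interaction can store the integral of the square of this error. Most of our work goes into a walk for which all larger effects cancel, in every smooth nonlinear network at once. It takes the same steps at the same Poisson times as the walk of [1], and any three of its directions are independent and uniform.

**Paper outline.** Section 2 discusses earlier work, and Section 3 defines the models. Section 4 states the lower bounds and Section 5 the constructions. Section 6 evaluates an explicit rule, and Section 7 concludes. The proofs are in Appendix A.

## 2. Related Work

**Fluid and reaction-diffusion limits.** The limit in $N$ is due to Kurtz [2]. Joint limits in the population and the lattice were studied by Arnold and Theodosopulu [3] and Blount [4]; see [5] for a recent multiscale result. These works take the random walk as given. Nodes whose internal state governs their direction appear in the cellular model of Bar-Noy, Kessler and Sidi [6].

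**Positive schemes.** A scalar semi-discretization of diffusion with nonnegative off-diagonal weights has order at most two [7]. Higher orders are known in other settings. Chubynsky and Slater [8] match fourth moments by tuning a deterministic time step, using diagonal moves in the plane. Lin, Hong, Shi and Chai [9] reach order six for one-dimensional diffusion with a lattice Boltzmann scheme. Li and Zhang [10] prove inverse positivity of a fourth-order elliptic scheme under a mesh constraint. None of these schemes is the forward equation of a CTMC. Our test function in Theorem 2 adapts the fourth-moment argument behind the classical barrier.

**Moment matching.** Matching finitely many Brownian expectations by weighted paths is the idea of cubature on Wiener space [11]. Koepernik, Coxon and Foster [12] build such formulas from walks with limited independence. Parity constraints are a standard source of limited independence; see [13] for random walks. We borrow these ideas, as well as the method of outer and initial-layer expansions for Markov chains [14]. Our setting adds three constraints. The steps must lie on the lattice, the Poisson clock cannot be reweighted, and joint moments up to order three must be exact at all times.

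**Summary.** To our knowledge, the barriers 4 and 10 are new, as are nearest-neighbor CTMCs that attain them, or attain arbitrary order after a warm start, for nonlinear systems.

## 3. Mobile Reaction Networks with Memory

**Space model.** Put $h=1/K$ and $\mathcal N=\{\pm e_1,\pm e_2\}$. With absorbing boundaries, the regions are $\mathcal R_K=\{h,2h,\dots,1-h\}^2$, and a node that steps outside disappears. With reflective boundaries, such a step is suppressed. We then label regions by their centers, $\mathcal R_K=\{h/2,3h/2,\dots,1-h/2\}^2$. This is the reflective lattice of [1] with $K$ regions per side, relabeled so that the walls are the sides of the unit square.

**Interactions.** There are $L$ local states, with migration rates $\mu_l\ge0$. Interaction $j$ changes the population of state $l$ in a region by $\delta_{jl}\in\mathbb Z$. As in [1], its rate divided by $N$ converges, locally uniformly, to a function $f_j(x,a)$ of the region and its densities $a=(a_1,\dots,a_L)$. The function $f_j$ is nonnegative for $a\ge0$, and vanishes at $a_l=0$ if $\delta_{jl}<0$. Define the creation rate and the per-node removal rate by
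$$g_l=\sum_j\delta_{jl}^+f_j,\qquad V_l=\sum_j\delta_{jl}^-f_j/a_l .$$
With $F_l=g_l-V_la_l$, the PDE is
$$\partial_t\alpha_l=\mu_l\Delta\alpha_l+F_l(x,\alpha),\qquad \alpha(\cdot,0)=\alpha^0, \tag{1}$$
with zero Dirichlet or Neumann conditions. A *network* consists of the $\mu_l$, the interactions and $\alpha^0$.

Fix $T>0$. A network is *smooth* if the $f_j$ are $C^\infty$ and (1) has a nonnegative $C^\infty$ solution on $[0,1]^2\times[0,T]$. In the reflective case we also require $f_j$ and $\alpha$ to remain $C^\infty$ when extended evenly to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^2$. The functions $g_l$ and $V_l$ are then smooth too.

All our results concern the fluid densities $a_l(x,t)$, obtained as $N\to\infty$, with $a(x,0)=\alpha^0(x)$. The error is
$$\mathcal E_K(t)=\max_l\max_{x\in\mathcal R_K}|a_l(x,t)-\alpha_l(x,t)|.$$

**Mobility models.** A *cold mobility model* specifies, for each $K$ and each migration rate, how a node moves between interactions, independently of the other nodes. We use only two properties, and take them as the definition.

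- A state with $\mu_l=0$ does not move, so $\partial_ta_l=F_l(x,a)$.
- A state with $\mu_l=1$ that is neither created nor removed satisfies
$$a_l(x,t)=\sum_{y\in\mathcal R_K}p^K_t(y,x)\,\alpha_l^0(y),\qquad p_t^K\ge0. \tag{2}$$
The kernel is measurable in $t$ and does not depend on $l$ or on the network.

This allows long jumps, unbounded memory, general holding times, and dependence on position and on $K$.

A cold model is *unbiased* if the directions of its steps are independent and uniform on $\mathcal N$, and independent of the step times. The step times may form any locally finite point process whose law does not depend on the starting region. The walk of [1] is unbiased. So is a walk that switches among hidden states with different migration rates.

**Block walks.** Let $Q$ be the law of a block $(\xi_1,\dots,\xi_n)\in\mathcal N^n$, invariant under both coordinate reflections. In the *block walk* with law $Q$, a node in state $l$ steps at rate $4\mu_lK^2$, as in [1]. It reads its directions from successive independent blocks. Its *phase* is the list of steps already taken in the current block. We keep only phases of positive probability. When a wall suppresses a step, the step is recorded and the list is mirrored in that coordinate.

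Interactions do not see phases. Interaction $j$ removes $\delta_{jl}^-$ uniformly chosen nodes of state $l$ from the region, and creates $\delta_{jl}^+$ nodes with the empty phase. In a cold start all phases are initially empty. In a warm start, $\alpha_l^0(x)$ may be divided among the phases in any way.

Reflect the square to tile $\mathbb T$, mirroring phases together with positions. By the invariance of $Q$, the wall rule becomes free motion. Let $\Pi_e(\sigma,\sigma')$ be the probability that a node in phase $\sigma$ next steps by $e$ and enters phase $\sigma'$. Let $\nu$ be the unit row vector of the empty phase. The row vectors $u_l$ of phase densities obey
$$\partial_tu_l=\mu_l\mathcal L^hu_l-V_l(x,a)u_l+g_l(x,a)\nu,\qquad a_l=u_l\mathbf 1, \tag{3}$$
where
$$\mathcal L^hu(x)=4h^{-2}\Big(\sum_{e\in\mathcal N}u(x-he)\Pi_e-u(x)\Big).$$
The normalized CTMC has jumps of size $O(1/N)$ and, on bounded sets, rates $O(N)$. Its drift converges locally uniformly to the locally Lipschitz field (3). By Kurtz's theorem [2], for fixed $K$ it converges in probability to the solution of (3), uniformly on compact intervals on which that solution exists.

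## 4. Order Barriers

Both results of this section hold for absorbing and for reflective boundaries. The first shows that no change of timing improves the exponent of [1].

**Theorem 1 (Unbiased Models).** *There is a smooth network without interactions such that, for every $t\in(0,T]$, there are $c_0,K_0>0$ with*
$$\mathcal E_K(t)\ge c_0K^{-2}$$
*for every unbiased model and every $K\ge K_0$.*

The second result places no restriction on the steps.

**Theorem 2 (All Cold Models).** *There are a smooth network, with polynomial rates of degree at most two, and constants $c_0,K_0>0$ such that every cold mobility model satisfies, for $K\ge K_0$,*
$$\sup_{0\le t\le T}\mathcal E_K(t)\ge c_0K^{-4}\qquad\text{and}\qquad \inf_{K^{-2}\le t\le T}\mathcal E_K(t)\ge c_0K^{-10}.$$
*For a network with piecewise linear rates, the second bound holds with $K^{-6}$ in place of $K^{-10}$.*

## 5. Reaction-Diffusion Limits of Higher Order

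Throughout this section the boundaries are reflective.

### 5.1 Cold Start

We impose two conditions on the block law.

**(Q1)** Any three of $\xi_1,\dots,\xi_n$ are independent and uniform on $\mathcal N$.

**(Q2)** $\mathbb E\,e^{\zeta\cdot(\xi_1+\dots+\xi_n)}=(1+|\zeta|^2/4)^n+O(|\zeta|^6)$ as $\zeta\to0$ in $\mathbb R^2$.

**Example 1 (Four-step rule).** Take three independent uniform steps.

- If they use both axes, take the fourth along the axis used only once, with a fair sign.
- If they use one axis, take the fourth along that axis. Choose its sign so that the product of the four signs is $-1$ with probability $5/6$.

The pattern of axes is uniform among the eight patterns with an even number of horizontal steps. Given the axes, any three signs are independent and fair. Hence (Q1) holds.

Odd moments vanish by symmetry. Through order five, the generating function therefore differs from that of independent steps only by
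$$\mathbb E\prod_{i=1}^4(\zeta\cdot\xi_i)=\tfrac18\cdot\big(-\tfrac23\big)(\zeta_1^4+\zeta_2^4)=-\tfrac1{12}(\zeta_1^4+\zeta_2^4).$$
For independent steps the generating function is
$$\Big(\frac{\cosh\zeta_1+\cosh\zeta_2}2\Big)^4=\Big(1+\frac{|\zeta|^2}4\Big)^4+\frac{\zeta_1^4+\zeta_2^4}{12}+O(|\zeta|^6).$$
The quartic corrections cancel, so (Q2) holds.

**Theorem 3 (Order Four).** *Let $Q$ satisfy (Q1) and (Q2). For every smooth network with reflective boundaries, the block walk with a cold start satisfies $\sup_{t\le T}\mathcal E_K(t)=O(K^{-4})$.*

**General block laws.** Interactions act while a node is in the middle of a block. To go further, we must control functionals of its whole path.

Let $z$ be a càdlàg path in $\mathbb R^2$ with $z_0=0$. Take monomials $P,P_1,\dots,P_r$ in $(z,t)$ of degree at most $m$, where $0\le r\le m$. Put $A_t=\prod_{i=1}^r\int_0^tP_i(z_s,s)\,ds$ and
$$I_t(A,P)=A_tP(z_t,t)-A_0P(0,0)-\int_0^t\big[\dot A_sP+A_s(\partial_t+\Delta)P\big](z_s,s)\,ds. \tag{4}$$
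Let $\mathcal M_m$ be the finite-dimensional space spanned by these families of path functionals. By Itô's formula, its elements are martingales along the Brownian motion $W$ with generator $\Delta$.

Let $Z$ be the block walk on $\mathbb Z^2$ with clock rate 4, started at the origin with the empty phase. Let $\tau$ be the time at which its first block ends. We say that $Q$ has *degree $m$* if
$$\mathbb E\,M_\tau(Z)=0\qquad\text{for all }M\in\mathcal M_m.$$

**Proposition 1.** *For every $m$ and all sufficiently large $n$, there is a reflection-invariant law on $\mathcal N^n$ that has degree $m$ and satisfies (Q1). Every law of degree at least five satisfies (Q2).*

Our main result is that such a law meets both barriers of Theorem 2.

**Theorem 4 (Order Ten).** *Let $Q$ have degree 11 and satisfy (Q1). For every smooth network with reflective boundaries, there are $C,\gamma,K_0>0$ such that the block walk with a cold start satisfies*
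$$\mathcal E_K(t)\le C\big(K^{-10}+K^{-4}e^{-\gamma K^2t}\big),\qquad 0\le t\le T,\quad K\ge K_0 .$$

The law $Q$ depends neither on $K$ nor on the network.

### 5.2 Warm Start

Initializing the phases from the data removes both barriers.

**Theorem 5 (Arbitrary Order).** *Let $p\ge2$ be an integer, and let $Q$ have degree $p+3$ and satisfy (Q1). Consider a smooth network with reflective boundaries in which $\alpha^0_l>0$ on $[0,1]^2$ whenever $\mu_l>0$. Then there are warm starts for which $\sup_{t\le T}\mathcal E_K(t)=O(K^{-p})$.*

The memory has to grow with $p$, and this is not special to block walks. An *$H$-phase walk* on the lattice in $\mathbb T$ has the fluid equation
$$\partial_tu(x)=K^2\sum_{e\in\mathcal N\cup\{0\}}u(x-he)R_e .$$
Here the $R_e$ are fixed $H\times H$ matrices, nonnegative except on the diagonal of $R_0$, whose sum is an irreducible generator.

**Proposition 2.** *Consider the heat equation on $\mathbb T$ with $\alpha^0=2+\cos\pi x_1$. If an $H$-phase walk, with any choice of warm starts, has error $O(K^{-p})$ uniformly on $[T/2,T]$, then $p\le2H(H+1)-2$.*

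For $H=1$ this is the classical barrier $p\le2$.

## 6. Case Study

The gain from Example 1 can be computed exactly for the mode $\cos\pi x_1$, which the heat equation damps at rate $\pi^2$. The simple walk damps it at rate $2K^2(1-\cos(\pi/K))$. For the four-step rule, put $s=\sin(\pi/K)$. One block multiplies the mode by $1-s^2+s^4/24$. By identity (8) below, the long-run decay rate is
$$4K^2\Big(1-\big(1-s^2+s^4/24\big)^{1/4}\Big)=\pi^2\Big(1+\frac{7\pi^4}{720K^4}+O(K^{-6})\Big).$$
The relative errors in the decay rate are:

| $K$ | Simple walk | Four-step rule |
|---|---|---|
| 8 | $1.3\times10^{-2}$ | $2.3\times10^{-4}$ |
| 16 | $3.2\times10^{-3}$ | $1.4\times10^{-5}$ |
| 32 | $8.0\times10^{-4}$ | $9.0\times10^{-7}$ |

Both walks take the same number of steps per unit time.

## 7. Conclusion

The order two obtained in [1] is optimal among unbiased models. For smooth networks with reflective boundaries, correlated directions raise the optimal order after a cold start to four uniformly in time, and to ten at fixed positive times. With positive densities and a warm start, any order can be reached.

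We have not shown that orders four and ten are attainable with absorbing boundaries. The upper bounds do not cover nonsmooth rates, such as the minima in the case study of [1]; for those, Theorem 2 rules out any general order above six. The block lengths in Proposition 1 are not explicit, and fluctuations at finite $N$ are a separate source of error.

## Appendix A. Proofs

Constants may change from line to line but never depend on $h$.

### A.1 Lower bounds

Put $\varphi_0=1$ in the reflective case and $\varphi_0=\sin\pi x_1\sin\pi x_2$ in the absorbing case.

**Proof of Theorem 1.** Let $\phi_k=\cos\pi k_1x_1\cos\pi k_2x_2$, with sines instead of cosines in the absorbing case. Take four states with $\mu_l=1$. Their initial densities are $36\varphi_0$ and $36\varphi_0+\phi_k$ for $k=(1,7),(5,5),(6,6)$. All are nonnegative.

The one-step matrix $\Pi$ of the simple walk on $\mathcal R_K$ is symmetric, and $\phi_k$ is an eigenvector with eigenvalue
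$$s_k=\frac{\cos\pi k_1h+\cos\pi k_2h}2=1-\frac{\pi^2h^2|k|^2}4+\frac{\pi^4h^4(k_1^4+k_2^4)}{48}+O(h^6).$$
For an unbiased model, $p_t^K=\Gamma(\Pi)$, where $\Gamma$ is the probability generating function of the number of steps up to time $t$. For large $K$ we have $\max_{\mathcal R_K}|\phi_k|\ge1/2$, and so
$$|\Gamma(s_k)-e^{-\pi^2|k|^2t}|\le4\mathcal E_K(t).$$

The first two modes both have $|k|^2=50$. However, $s_{(1,7)}-s_{(5,5)}\sim24\pi^4h^4$, while $s_{(5,5)}-s_{(6,6)}\sim\frac{11}2\pi^2h^2$. Since $\Gamma$ is convex on $[0,1]$,
$$8\mathcal E_K(t)\ge\Gamma(s_{(1,7)})-\Gamma(s_{(5,5)})\ge\frac{s_{(1,7)}-s_{(5,5)}}{s_{(5,5)}-s_{(6,6)}}\Big(e^{-50\pi^2t}-e^{-72\pi^2t}-8\mathcal E_K(t)\Big).$$
The ratio is asymptotic to a positive multiple of $h^2$, which gives the claim. ∎

**Proof of Theorem 2.** For $0\le j\le4$, let $\varphi_j=\cos j\pi x_1$ in the reflective case and $\varphi_j=\sin((j+1)\pi x_1)\sin\pi x_2$ in the absorbing case. Write $\Delta\varphi_j=-\omega_j\varphi_j$. The five functions $\beta_j=5\varphi_0+\varphi_j$ are nonnegative. They span the functions $\varphi_0\,q(\cos\pi x_1)$ with $q$ a polynomial of degree at most four.

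For each $j$ the network has five states:

- a state with migration rate 1 and density $a$, started from $\beta_j$ and never created or removed;
- three immobile states with densities $b_1,b_2,b_3$, started from $5\varphi_0,\beta_j,5\varphi_0$, whose nodes are removed at rates $\omega_0,\omega_j,\omega_j$;
- an immobile counter, initially empty, created at rate $(a-b_1-b_2+b_3)^2$.

Both on the lattice and in the PDE, $b_1+b_2-b_3=e^{t\Delta}\beta_j$. The PDE counter therefore stays at zero. The lattice counter equals $\int_0^t\varepsilon_j(x,s)^2ds$, where $\varepsilon_j$ is the error of the mobile state.

Let $x$ be a region nearest to $(\frac12,\frac12)$, and define
$$\psi(y)=\varphi_0(y)\,(\cos\pi y_1-\cos\pi x_1)^2\prod_{\pm}\big(\cos\pi y_1-\cos\pi(x_1\pm h)\big).$$
Since $\cos\pi y_1$ is monotone on $[0,1]$, we have $\psi\ge0$ on $\mathcal R_K$. Also $\psi=\sum_j\gamma_j\beta_j$, with coefficients bounded uniformly in $K$.

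As $h\to0$, $h^{-4}\psi(x+hs)$ converges to $\pi^4(s_1^4-s_1^2)$, and its absolute value is at most $\pi^4(1+|s_1|)^4$. By dominated convergence, uniformly for $\theta\in[\frac1{24},\frac18]$,
$$h^{-4}\big(e^{h^2\theta\Delta}\psi\big)(x)=h^{-4}\,\mathbb E\,\psi(x+hW_\theta)\longrightarrow\pi^4(12\theta^2-2\theta)\le-\frac{\pi^4}{16}.$$
The kernel in (2) is nonnegative. Hence, for large $K$ and $t\in[h^2/24,h^2/8]$,
$$\sum_j\gamma_j\varepsilon_j(x,t)=\sum_yp_t^K(y,x)\psi(y)-\big(e^{t\Delta}\psi\big)(x)\ge h^4 .$$

Thus $\max_j|\varepsilon_j(x,t)|\ge c_1h^4$ throughout this interval, with an absolute constant $c_1>0$. This is the first bound. At all later times, the five counters at $x$ sum to at least $c_1^2h^{10}/12$, which gives the second. If the counters are created at rate $|a-b_1-b_2+b_3|$, their sum is at least $c_1h^6/12$. ∎

### A.2 Construction of the block laws

**Proof of Proposition 1.** We reweight the uniform law. Weights that preserve (Q1) cannot change the expectations of functionals of degree at most three in the path. We show that these expectations are already zero, and that all the others can be adjusted.

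Let $z\oplus_sw$ be the path that follows $z$ up to time $s$ and then continues with the increments of $w$. Every $M\in\mathcal M_m$ has the following properties.

- (a) $M_t(z)$ is a finite sum of parts homogeneous in $z$. The part of degree $d$ is a sum of integrals of products $z^{i_1}_{t_1}\cdots z^{i_d}_{t_d}$ against finite signed measures on $[0,t]^d$.
- (b) $\mathbb E\,M_t(z\oplus_sW)=M_s(z)$ for $s\le t$ and every $z$, and $M_0=0$.
- (c) For a fixed path $z$ on $[0,1]$, each homogeneous part of $M_t(z(\cdot/t))$ is a polynomial in $t$.

Properties (a) and (c) follow from (4), and (b) is Itô's formula. The space $\mathcal M_m$ is invariant under coordinate reflections and Brownian scaling, because these multiply each generator by a constant.

*Step 1: functionals of low degree.* Let $\mathcal M^0$ be the subspace of those $M$ for which the parts of $M_1$ of degree at least four vanish on continuous paths. We claim that $\mathbb E\,M_\tau(Z)=0$ for $M\in\mathcal M^0$ under every law satisfying (Q1).

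By (a) and bounded pointwise approximation, these parts also vanish on càdlàg paths. By (b), for $s\le1$ the function $\lambda\mapsto M_s(\lambda z)=\mathbb E\,M_1(\lambda z\oplus_sW)$ is a polynomial of degree at most three. By (c), $M_s$ has degree at most three for every $s$.

Under the uniform law, $Z$ is the continuous-time simple walk. It has independent increments, and its joint moments up to order three equal those of $W$. So (b) holds with $Z$ in place of $W$, and $M_t(Z)$ is a martingale. Up to time $\tau$ it is bounded by a polynomial in $\tau$. Optional stopping gives $\mathbb E\,M_\tau(Z)=0$ under the uniform law.

Given the clock, $M_\tau(Z)$ is a polynomial of degree at most three in $\xi_1,\dots,\xi_n$. Its expectation is therefore the same under all laws satisfying (Q1). This proves the claim. The argument applies equally to any Brownian rescaling of $(Z,\tau)$.

*Step 2: weights that detect the other functionals.* Call $\eta$ a *weight* if
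$$\eta(z)=\prod_{i=1}^d\big[\Delta_iz\big]_R,\qquad d\ge4.$$
Here $\Delta_iz$ is the increment of one coordinate of $z$ over an interval $J_i$, the intervals $J_i=(s_i,s_i']\subset(0,1]$ are disjoint, and $[\cdot]_R$ denotes truncation to $[-R,R]$. We claim that for each $M\notin\mathcal M^0$, some weight has $\mathbb E[M_1(W)\eta(W)]\ne0$.

Let $d\ge4$ be the degree of $M_1$ on continuous paths. Let $B$ be the symmetric $d$-linear form of its top part. By (a), $B$ is continuous in the supremum norm. Choose a continuous $z$ with $B(z,\dots,z)\ne0$.

Divide $[0,1]$ into $d\ell$ equal intervals. Let $z^{(i)}$ be the piecewise linear path that agrees with $z$ at the multiples of $1/\ell$, and moves only during the intervals whose index is $i$ modulo $d$. Each $z^{(i)}$ tends uniformly to $z$ as $\ell\to\infty$. So $B(z^{(1)},\dots,z^{(d)})\ne0$ for large $\ell$.

By multilinearity, $B(r_1,\dots,r_d)\ne0$ for some paths $r_i$ that each move at unit speed along one axis during a single interval $J_i$, where the $J_i$ are disjoint. Let $\Delta_i$ be the corresponding increments. Shifting $W$ along $r_i$ does not change $\Delta_jW$ for $j\ne i$. Gaussian integration by parts, applied $d$ times, therefore gives
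$$\mathbb E\Big[M_1(W)\prod_{i=1}^d\Delta_iW\Big]=2^d\,d!\,B(r_1,\dots,r_d)\ne0.$$
By dominated convergence, the expectation stays nonzero after truncation at a large $R$. This proves the claim.

Let $M^1,\dots,M^q$ be a basis of a complement of $\mathcal M^0$. The linear functionals given by weights separate the points of this complement. Hence there are weights $\eta_1,\dots,\eta_q$ for which the matrix $\big(\mathbb E[M_1^i(W)\eta_j(W)]\big)_{i,j}$ is invertible.

*Step 3: reweighting.* Under the uniform law, put
$$Z^n_t=\frac2{\sqrt n}Z_{nt/4},\qquad \tau^n=\frac{4\tau}n,\qquad Y^n_t=\frac2{\sqrt n}\sum_{i\le nt}\xi_i .$$
Donsker's theorem and the law of large numbers for the clock give $(Z^n,Y^n,\tau^n)\Rightarrow(W,W,1)$. The map $(t,z)\mapsto M_t(z)$ is continuous at continuous paths. Moreover, $|M_{\tau^n}(Z^n)|$ is bounded by a fixed polynomial in $\tau^n$ and $\sup_{t\le1}|Y^n_t|$, all of whose moments are bounded in $n$. Therefore
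$$\mathbb E\,M^i_{\tau^n}(Z^n)\to0,\qquad \mathbb E\big[M^i_{\tau^n}(Z^n)\eta_j(Y^n)\big]\to\mathbb E\big[M_1^i(W)\eta_j(W)\big].$$
For large $n$, the linear system
$$\mathbb E\Big[M^i_{\tau^n}(Z^n)\Big(1+\sum_j\kappa_j\eta_j(Y^n)\Big)\Big]=0,\qquad 1\le i\le q, \tag{5}$$
thus has a solution $\kappa$, which tends to zero. The weights are bounded, so $1+\sum_j\kappa_j\eta_j(Y^n)$ is eventually positive. It depends on the directions only, so using it as a density leaves the clock unchanged.

Fix any three steps. The factors of $\eta_j(Y^n)$ depend on disjoint sets of steps, and each has mean zero by symmetry. At least one factor involves none of the three fixed steps. So the conditional expectation of $\eta_j(Y^n)$ given those steps is zero. The density therefore defines a probability law satisfying (Q1).

By (5), Step 1 and scale invariance, this law has degree $m$. Averaging it over the coordinate reflections preserves both properties.

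*Step 4: degree five implies (Q2).* In (4), take $A=1$ and let $P$ be a Taylor coefficient in $\zeta$ of $e^{\zeta\cdot z-|\zeta|^2t}$. Each such $P$ satisfies $(\partial_t+\Delta)P=0$. Hence $\mathbb E\,e^{\zeta\cdot Z_\tau-|\zeta|^2\tau}=1+O(|\zeta|^6)$. Since $\tau$ is independent of $Z_\tau$ and $\mathbb E\,e^{-|\zeta|^2\tau}=(1+|\zeta|^2/4)^{-n}$, this is (Q2). ∎

### A.3 Linear estimates

From now on $Q$ satisfies (Q1) and (Q2). We solve the lattice equations at every $x\in\mathbb T$, that is, on all translates of the lattice at once.

The phase chain is irreducible; let $\rho>0$ be its invariant law. For row vectors put $|u|=\max_\sigma|u_\sigma|/\rho_\sigma$, and write $\|\cdot\|_r$ for the $C^r(\mathbb T)$ norm. The semigroup $e^{t\mathcal L^h}$ is positive, fixes the constant $\rho$, and commutes with derivatives. Hence
$$\|e^{t\mathcal L^h}u\|_r\le\|u\|_r. \tag{6}$$

Fix a smooth function $\phi$. For scalar coefficients $c=(V,g)$ depending on $(x,t)$, consider
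$$\partial_tu=\mathcal L^hu-Vu+g\nu,\qquad u(\cdot,0)=\phi\nu. \tag{7}$$
Put $S_h(c)=u\mathbf 1$. Let $S(c)$ solve $\partial_tb=\Delta b-Vb+g$ with $b(\cdot,0)=\phi$, and put $D_h=S_h-S$. The results below extend to any migration rate $\mu>0$ by rescaling time. For $\mu=0$ we have $D_h=0$.

The Fourier symbol of $\mathcal L^h$ is $h^{-2}G(hk)$, where $G(k)=4(\sum_ee^{-ik\cdot e}\Pi_e-I)$. Zero is a simple eigenvalue of $G(0)$, and the other eigenvalues have negative real parts. So for complex $|k|\le\kappa_0$ there is an analytic simple eigenvalue $\lambda(k)$ with $\lambda(0)=0$, and the matrices $e^{\theta(G(k)-\lambda(k))}$ are bounded uniformly in $\theta\ge0$.

The phase is empty again after $n$ steps, so
$$\nu\,(I+G(k)/4)^n=\mathbb E\big[e^{-ik\cdot(\xi_1+\dots+\xi_n)}\big]\,\nu.$$
Multiplying by the right eigenvector for $\lambda(k)$, which is close to $\mathbf 1$, gives
$$(1+\lambda(k)/4)^n=\mathbb E\,e^{-ik\cdot(\xi_1+\dots+\xi_n)}. \tag{8}$$
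For small real $k$, it follows that $\operatorname{Re}\lambda(k)\le0$ and, by (Q2), that $\lambda(k)=-|k|^2+O(|k|^6)$.

The first lemma requires no time derivatives of the coefficients. This lets us apply it inside the initial layer.

**Lemma 1.** *For every $r$, uniformly for $t\le T$ and for $c,c'$ in a bounded subset of $C([0,T];C^{r+9})$,*
$$\|D_h(c)(t)\|_r\le Ch^4,\qquad \|D_h(c)(t)-D_h(c')(t)\|_r\le Ch^4\int_0^t\|c-c'\|_{r+9}\,ds .$$

*Proof.* Take $k_0,\dots,k_q\in\pi\mathbb Z^2$ and durations $t_j\ge0$ with sum at most $T$. Put $\kappa=\max_j|k_j|$, $\theta_j=t_j/h^2$, and
$$\Phi_h=\nu\,e^{\theta_0G(hk_0)}\cdots e^{\theta_qG(hk_q)}\mathbf 1,\qquad \Phi=e^{-\sum_jt_j|k_j|^2}.$$
We first show that
$$|\Phi_h-\Phi|\le C^{q+1}h^4(1+\kappa)^6. \tag{9}$$

We have $\Phi_h=\mathbb E\,e^{-ihX}$, where $X=\sum_jk_j\cdot\Delta_jZ$ and the $\Delta_jZ$ are consecutive increments over the durations $\theta_j$. Thus $|\Phi_h|\le1$, and (9) is clear if $h\kappa\ge\kappa_0$ or $\kappa=0$. Otherwise, hold the $\theta_j$ fixed and consider
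$$\Psi(\zeta)=\nu\prod_{j=0}^qe^{\theta_j(G(\zeta k_j)-\lambda(\zeta k_j))}\,\mathbf 1=e^{-\sum_j\theta_j\lambda(\zeta k_j)}\,\mathbb E\,e^{-i\zeta X}.$$
This function is analytic and bounded by $C^{q+1}$ on the disc $|\zeta|\le\kappa_0/\kappa$.

By (Q1), the first three moments of $X$ are those for the simple walk, namely $0$, $2\sum_j\theta_j|k_j|^2$ and $0$. Hence $\Psi-1$ has a zero of order at least four at the origin. The Schwarz lemma gives
$$|\Psi(h)-1|\le(1+C^{q+1})(h\kappa/\kappa_0)^4.$$
Finally, $\sum_j\theta_j\lambda(hk_j)$ differs from $-\sum_jt_j|k_j|^2$ by at most $Ch^4\kappa^6$, and both have nonpositive real part. This proves (9).

Iterating Duhamel's formula and taking Fourier series gives
$$S_h(c)(x,t)=\sum_{q\ge0}(-1)^q\sum_{k_0,\dots,k_q}e^{ik_q\cdot x}\int\Phi_h\prod_{j=1}^q\hat V(k_j-k_{j-1},s_j)\,ds_j\;\big[\hat\phi(k_0)\delta_0(ds_0)+\hat g(k_0,s_0)\,ds_0\big].$$
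The integral is over $0\le s_0\le\dots\le s_q\le s_{q+1}=t$, and $t_j=s_{j+1}-s_j$. The same formula with $\Phi$ in place of $\Phi_h$ gives $S(c)$.

We have $1+\kappa\le(1+|k_0|)\prod_j(1+|k_j-k_{j-1}|)$. In two dimensions we also have $\sum_k(1+|k|)^{r+6}|\hat f(k)|\le C\|f\|_{r+9}$. By (9), the $q$-th term of $D_h(c)$ therefore has $C^r$ norm at most $h^4C^{q+1}/q!$. Summing gives the first estimate.

For the second, replace the factors $\hat V$ and $\hat g$ one at a time. The difference of the $q$-th terms is at most $h^4(q+1)C^{q+1}(q!)^{-1}\int_0^t\|c-c'\|_{r+9}\,ds$, which is again summable. ∎

**Lemma 2.** *Let $c$ be smooth in $(x,t)$ and independent of $h$. There are smooth row vectors $v_j(x,t)$ and $w_j(x,\theta)$, and a constant $\gamma>0$, with $v_0=S(c)\rho$ and $\|w_j(\cdot,\theta)\|_r\le C_{j,r}e^{-\gamma\theta}$, such that for every $p$ the solution of (7) satisfies*
$$u(x,t)=\sum_{j\le p+1}h^j\big(v_j(x,t)+w_j(x,t/h^2)\big)+O(h^p).$$
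*Moreover, $\sum_{j\le p+1}h^jv_j$ satisfies the differential equation in (7) up to $O(h^p)$. Both estimates hold in every $C^r$, uniformly on $[0,T]$.*

*Proof.* Taylor expansion gives $h^2\mathcal L^h\sim\sum_{i\ge0}h^i\mathcal L_i$, where the symbol of $\mathcal L_i$ is the part of $G$ of degree $i$. The operator $\mathcal L_0$ has kernel spanned by $\rho$, and is invertible on vectors with zero sum.

Expand the equation for the left eigenvector of $G(k)$ to second order, and multiply by $\mathbf 1$. Since $\lambda(k)=-|k|^2+O(|k|^6)$, we obtain, for scalar functions $b$,
$$\big[\mathcal L_1(b\rho)\big]\mathbf 1=0,\qquad \big[(\mathcal L_2-\mathcal L_1\mathcal L_0^{-1}\mathcal L_1)(b\rho)\big]\mathbf 1=\Delta b. \tag{10}$$

With terms of negative index set to zero, we solve
$$\mathcal L_0v_j=-\sum_{i\ge1}\mathcal L_iv_{j-i}+(\partial_t+V)v_{j-2}-1_{\{j=2\}}\,g\nu, \tag{11}$$
$$\partial_\theta w_j=\mathcal L_0w_j+\sum_{i\ge1}\mathcal L_iw_{j-i}-\sum_{i\ge0}\frac{\theta^i}{i!}\,\partial_t^iV(x,0)\,w_{j-2-2i}, \tag{12}$$
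$$v_j(\cdot,0)+w_j(\cdot,0)=1_{\{j=0\}}\,\phi\nu. \tag{13}$$

Write $v_j=b_j\rho+v_j^\circ$ with $v_j^\circ\mathbf 1=0$. Equation (11) determines $v_j^\circ$ from $b_0,\dots,b_{j-1}$, provided its right side has zero sum. This is automatic for indices 0 and 1. By (10), the condition for index $j+2$ does not involve $b_{j+1}$, and reads
$$(\partial_t-\Delta+V)b_j=1_{\{j=0\}}\,g+r_j, \tag{14}$$
where $r_0=0$ and $r_j$ is a smooth function determined by $b_0,\dots,b_{j-1}$.

Suppose that the terms of index below $j$ are known. We construct those of index $j$ in three steps.

1. Equation (11) gives $v_j^\circ$, and (13) then gives the zero-sum part of $w_j(\cdot,0)$.
2. The forcing in (12) decays at every exponential rate below the spectral gap of $G(0)$. So (12) has exactly one decaying solution with that initial zero-sum part. Its sum $w_j\mathbf 1$ is found by integrating from $\theta=\infty$. It decays at the same rates, together with all its $x$-derivatives.
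3. Equation (13) gives $b_j(\cdot,0)$, and (14) gives $b_j$.

For $j=0$ this yields $w_0=\phi\,(\nu-\rho)e^{\theta G(0)}$ and $b_0=S(c)$.

By Taylor's theorem, each of the two truncated sums leaves a residual $O(h^p)$. In the second sum, the powers of $\theta$ are absorbed by the exponential decay. The initial condition holds exactly. Now (6) and Gronwall's inequality give the result. ∎

**Lemma 3.** *In Lemma 2, suppose that $Q$ has degree $m\ge5$. Put $b_j=v_j\mathbf 1$ and $\bar w_j=w_j\mathbf 1$. Then:*

1. *$b_j=0$ for $1\le j\le m-2$;*
2. *$\int_0^\infty\theta^i\,\bar w_j(x,\theta)\,d\theta=0$ whenever $j+2i+2\le m-2$;*
3. *$\bar w_j=0$ for $j\le3$.*

*Proof.* Let $\psi(x,t)$ be smooth and vanish near $t=T$. We first show that
$$\int_0^T\!\!\int_{\mathbb T}\psi\,D_h(c)\,dx\,dt=O(h^{m-1}). \tag{15}$$
Let $\chi$ solve $(\partial_t+\Delta-V)\chi=-\psi$ with $\chi(\cdot,T)=0$. Extend $\chi$ and $\psi$ by zero beyond $T$, and extend $V$ smoothly with compact support. For $X_t=x+hZ_{(t-s)/h^2}$, define
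$$\chi_h(x,s)=\mathbb E\int_s^T\psi(X_t,t)\,e^{-\int_s^tV(X_r,r)\,dr}\,dt .$$
By the Feynman–Kac formula, the left side of (15) equals
$$\int_{\mathbb T}\phi\,(\chi_h-\chi)(\cdot,0)\,dx+\int_0^T\!\!\int_{\mathbb T}g\,(\chi_h-\chi)\,dx\,ds .$$
It therefore suffices to prove that $\chi_h-\chi=O(h^{m-1})$ uniformly.

Consider one block started at $(x,s)$. Evaluate the expression (4) along $Z$, with
$$P(z,\theta)=\chi(x+hz,s+h^2\theta),\qquad A_\theta=\exp\Big(-h^2\int_0^\theta V(x+hZ_r,s+h^2r)\,dr\Big).$$
The equation for $\chi$ gives
$$I_\tau(A,P)=A_\tau\,\chi(x+hZ_\tau,s+h^2\tau)-\chi(x,s)+h^2\int_0^\tau A_\theta\,\psi(x+hZ_\theta,s+h^2\theta)\,d\theta. \tag{16}$$

The expression (4) is bilinear in $(A,P)$. At $h=0$, the $j$-th derivative of $P$ in $h$ is a polynomial of degree at most $j$. That of $A$ is a linear combination of products of at most $j$ integrals of monomials of degree at most $j$. So the Taylor coefficients of (16) through order $m$ have the form $M_\tau(Z)$ with $M\in\mathcal M_m$, and they have mean zero.

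Since $|Z_\theta|\le n$ during the block, the derivative of order $m+1$ is bounded by $C(1+\tau)^C$. Hence $\mathbb E\,I_\tau(A,P)=O(h^{m+1})$, uniformly in $(x,s)$.

Now sum (16) over the blocks of $X$ that begin before $T$. Multiply each term by the factor $e^{-\int V}$ accumulated before its block begins. The sum telescopes, and its expectation is $\chi_h(x,s)-\chi(x,s)$. The factors are bounded, each block is independent of the past, and the expected number of blocks is at most $1+4T/h^2$. This proves (15).

By Lemma 2,
$$D_h(c)=\sum_{j=1}^{m-2}h^jb_j+\sum_{j=0}^{m-2}h^j\bar w_j(x,t/h^2)+O(h^{m-1}).$$
Insert this into (15). Test functions that vanish near $t=0$ give the first claim. Next take $\psi=t^i\psi_0(x)$ near $t=0$. Then
$$\sum_{j=0}^{m-2}h^{j+2i+2}\int_{\mathbb T}\psi_0\int_0^\infty\theta^i\,\bar w_j\,d\theta\,dx=O(h^{m-1}),$$
which gives the second. For the third, put $t=h^2\theta$ with $\theta$ fixed, and compare the expansion with the bound $O(h^4)$ of Lemma 1. ∎

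### A.4 Nonlinear networks

Multiply $V_l$ and $g_l$ by a smooth compactly supported cutoff in $a$ that equals one near the range of $\alpha$. Then (3) has a global solution. We prove the estimates for this system. They show that for large $K$ the cutoff is never active, so they hold for the original system too.

For a cold start, $\|u_l(t)\|_r$ is bounded uniformly in $h$ and $t\le T$, for every $r$. For $r=0$, this follows from (6) and Gronwall's inequality. Once the derivatives of order below $r$ are bounded, the $C^r$ norm of the reaction terms is at most $C(1+\|u\|_r)$, and the same argument applies.

**Proof of Theorem 3.** Let $c_l^h=(V_l(\cdot,a),g_l(\cdot,a))$. With $\phi=\alpha_l^0$ and migration rate $\mu_l$, we have $a_l=S_h(c_l^h)$. Put
$$d_l=D_h(c_l^h),\qquad \epsilon=a-d-\alpha.$$
Then $a_l-d_l=S(c_l^h)$. Treating $\mu$ and $V$ as diagonal matrices, we obtain
$$\partial_t\epsilon=\mu\Delta\epsilon+F(a)-F(\alpha)+V(a)d,\qquad \epsilon(\cdot,0)=0. \tag{17}$$
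The uniform bounds give $\|F(a)-F(\alpha)\|_r\le C(\|\epsilon\|_r+\|d\|_r)$. By Gronwall's inequality,
$$\|\epsilon(t)\|_r\le C\int_0^t\|d\|_r\,ds. \tag{18}$$
Lemma 1 gives $\|d\|_r\le Ch^4$. Hence $\|a-\alpha\|_r\le Ch^4$ for every $r$. ∎

For the simple walk, $\Psi\equiv1$ and $\lambda(k)=-|k|^2+O(|k|^4)$. The proofs of Lemma 1 and Theorem 3 then give the classical bound $O(K^{-2})$, which matches Theorem 1.

**Proof of Theorem 4.** By Proposition 1, (Q2) holds, so the preceding proof applies. Let $c_l=(V_l(\cdot,\alpha),g_l(\cdot,\alpha))$, and split $d=d^0+d^1$ with $d_l^0=D_h(c_l)$. Lemmas 2 and 3 with $m=11$ give, in every $C^r$,
$$d^0=\sum_{j=4}^9h^j\,\bar w_j(x,t/h^2)+O(h^{10}),\qquad \int_0^\infty\theta^i\,\bar w_j\,d\theta=0\quad\text{if }j+2i+2\le9. \tag{19}$$
Here $\bar w_j$ has one component for each local state.

*Step 1: feedback on the motion.* Each estimate in this step holds for all $r$. By (19), $\int_0^T\|d^0\|_r\,dt\le Ch^6$. Since $\|a-\alpha\|_{r+9}\le Ch^4$, the second estimate of Lemma 1 gives $\|d^1\|_r\le Ch^8$. By (18), $\|\epsilon\|_r\le Ch^6$. Consequently $\int_0^T\|a-\alpha\|_r\,dt\le Ch^6$. A second use of Lemma 1 now yields
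$$\|d^1(t)\|_r\le Ch^{10},\qquad \|d(t)\|_r\le C\big(h^4e^{-\gamma t/h^2}+h^{10}\big). \tag{20}$$

*Step 2: linearization.* With $B=F'(\alpha)+V(\alpha)$, equation (17) becomes
$$\partial_t\epsilon=\big(\mu\Delta+F'(\alpha)\big)\epsilon+Bd+O(|\epsilon|^2+|d|^2).$$
Let $U(t,s)$ be the propagator of $\mu\Delta+F'(\alpha)$. It is bounded in the supremum norm. By Step 1, the supremum norm of the quadratic terms has time integral $O(h^{10})$. With $\Lambda_t(s)=U(t,s)B(s)$, Duhamel's formula, (19) and (20) give
$$\epsilon(t)=\sum_{j=4}^9h^{j+2}\int_0^{t/h^2}\Lambda_t(h^2\theta)\,\bar w_j(\cdot,\theta)\,d\theta+O(h^{10}).$$

*Step 3: cancellation of the layer.* For smooth $f$ we have $\partial_sU(t,s)f=-U(t,s)(\mu\Delta+F'(\alpha(s)))f$. Hence $\|\partial_s^i\Lambda_t(s)f\|_0\le C\|f\|_{2i}$, uniformly for $0\le s\le t\le T$.

For each $j$, let $i_j$ be the least $i\ge0$ with $j+2i+2\ge10$. Expand $\Lambda_t$ about $s=0$, keeping the terms of order $i<i_j$. Since $\bar w_j$ decays exponentially, the remainder contributes $O(h^{j+2i_j+2})=O(h^{10})$. By (19), a term of order $i<i_j$ contributes
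$$-\frac{h^{j+2i+2}}{i!}\,\partial_s^i\Lambda_t(0)\int_{t/h^2}^\infty\theta^i\,\bar w_j(\cdot,\theta)\,d\theta=O\big(h^6e^{-\gamma t/h^2}\big),$$
after decreasing $\gamma$. Thus $\|\epsilon(t)\|_0\le C(h^6e^{-\gamma t/h^2}+h^{10})$. Since $a-\alpha=\epsilon+d$, the theorem follows from (20). ∎

**Proof of Theorem 5.** For each mobile state, apply Lemma 2 to $c_l=(V_l(\cdot,\alpha),g_l(\cdot,\alpha))$, and put $v_l^h=\sum_{j\le p+1}h^jv_j$. For immobile states put $v_l^h=\alpha_l\nu$. Lemma 3 with $m=p+3$ gives $v_l^h\mathbf 1=\alpha_l$ exactly. So $v^h$ solves the nonlinear system (3) up to a residual $O(h^p)$.

For a mobile state, $v_l^h(\cdot,0)=\alpha_l^0\rho+O(h)$, which is positive for small $h$. The recursion (11)–(13) has a unique solution with decaying $w_j$, and it commutes with the reflections of positions and phases. Hence $v^h$ has the symmetry required by the wall rule. Thus $v^h(\cdot,0)$ is a warm start. For this start, (6) and Gronwall's inequality give $\|u-v^h\|_0\le Ch^p$ on $[0,T]$. ∎

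**Proof of Proposition 2.** We may assume $p>0$. For scalar $\zeta$, put $G(\zeta)=\sum_ee^{-i\zeta\,e\cdot e_1}R_e$. Let $\lambda(\zeta)$ be its analytic eigenvalue with $\lambda(0)=0$.

The initial phase densities are nonnegative and sum to $\alpha^0$, so they are bounded. The discrete Fourier coefficient of $u\mathbf 1$ at frequency $(\pi,0)$ is therefore
$$c_h\,e^{t\lambda(\pi h)/h^2}+O(e^{-\gamma t/h^2})$$
for some number $c_h$. By assumption it equals $\frac12e^{-\pi^2t}+O(h^p)$ on $[T/2,T]$.

Put $\beta_h=\lambda(\pi h)/h^2+\pi^2$. Taking ratios gives $e^{s\beta_h}=1+O(h^p)$ uniformly for $s\in[0,T/2]$, so $\beta_h=O(h^p)$. By analyticity, $\lambda(\zeta)+\zeta^2$ vanishes at zero to order at least $p+2$. Hence so does
$$f(\zeta)=\det\big(-\zeta^2I-G(\zeta)\big)=\sum_{|b|\le H}P_b(\zeta)\,e^{ib\zeta}.$$

Here $P_b$ is a polynomial of degree at most $2(H-|b|)$. The polynomial $P_0$ has degree exactly $2H$, so $f\not\equiv0$. The function $f$ solves a linear differential equation with constant coefficients of order
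$$\sum_{|b|\le H}\big(2(H-|b|)+1\big)=2H^2+2H+1.$$
A nonzero solution of such an equation vanishes to order at most $2H^2+2H$. Thus $p+2\le2H(H+1)$. ∎
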